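# Roundoff errors in Cauchy principal value integrals for most positions of the singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keller and Wróbel compute Cauchy principal value integrals with an ordinary adaptive quadrature. If the function values are accurate to $\varepsilon$, their round-off bound contains a logarithmic factor, which they remove by treating the errors as independent random variables. We ask whether it can be removed for an arbitrary deterministic perturbation, by averaging over the position $\tau$ of the singularity instead. We consider open rules with positive weights, and first round the splitting radius of the method down to a power of two. On uniform meshes the answer is then yes exactly when the rule is symmetric. For symmetric rules on monotone dyadic meshes with a doubling condition, the largest mean error has exact order $\kappa\varepsilon$, where $\kappa$ is the length of the orbit of $1$ under the mesh-size function. For $N$ algebraically graded panels this is $\varepsilon\log\log N$. We then treat adaptive bisection with a symmetric rule, a linear estimator and a local tolerance above a fixed multiple of $\varepsilon$. For analytic non-polynomial integrands and $\tau$ away from the endpoints, the error is $O(\varepsilon)$ with an exponential tail. With the original radius its mean is $O(\varepsilon)$, provided the perturbation has polynomially bounded variation.

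## 1. Introduction

This paper concerns the computation of

$$I_\tau(f)=\mathrm{p.v.}\!\int_{-1}^1\frac{f(x)}{x-\tau}\,dx,\qquad -1<\tau<1, \tag{1.1}$$

from values of $f$ that carry errors of size at most $\varepsilon$.

Keller and Wróbel [8] reduce (1.1) to ordinary integrals and pass these to a standard adaptive quadrature. They bound the round-off error by a multiple of $\varepsilon\log(1/x_{00})$, where $x_{00}$ is the smallest node. Their algorithm, however, is steered by a constant multiple of $\varepsilon$, an estimate derived for equidistant nodes and independent random errors. Their experiments support it, yet nothing in those experiments is random. One function is evaluated in deterministic arithmetic while $\tau$ runs through 19999 values.

This suggests a question. *Is the round-off error $O(\varepsilon)$ for most $\tau$, whatever the errors in the function values are?*

Error analyses for (1.1) are usually pointwise or uniform in $\tau$ [4, 10], and in that sense round-off grows logarithmically even for trapezoidal rules [12]. Probabilistic analyses such as [6, 8] rely on independence. On a uniform grid, stability in the mean goes back to the theorem of M. Riesz on the discrete Hilbert transform [11]; see [2] for its sharp form and [3] for a numerical application. We know of no corresponding result for graded meshes, or for meshes that an algorithm selects from the perturbed values.

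Sections 2 and 3 describe the method and the quadratures, all open and with positive weights. Section 4 contains the results.

- Theorem 1, a short consequence of the Riesz theorem, shows that on uniform meshes the answer depends on the symmetry of the rule.
- Theorem 2 gives the exact order of the largest mean error for symmetric rules on all monotone doubling dyadic meshes. Like Theorem 1, it uses a splitting radius rounded to a power of two.
- Theorem 3 treats the original radius, for symmetric rules on uniform meshes and perturbations of polynomially bounded variation.
- Theorem 4 answers the question affirmatively for adaptive bisection with either radius, under the assumptions listed in the abstract.

Section 5 gives examples that show the role of the hypotheses.

## 2. Analytical transformations

For $0<\delta\le1-|\tau|$, subtraction of the singularity and Longman's folding [9] give, as in [8],

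$$I_\tau(f)=f(\tau)\log\frac{1-\tau}{1+\tau}+\int_{\substack{|x|\le 1\\|x-\tau|\ge\delta}}\frac{f(x)-f(\tau)}{x-\tau}\,dx+\int_0^1h_\tau(x)\,dx, \tag{2.1}$$

where

$$h_\tau(x)=\frac{f(\tau+\delta x)-f(\tau-\delta x)}{x}.$$

The radius used in [8] is $\delta_0=1-|\tau|$. We also use $\delta_*$, the largest power of two not exceeding $\delta_0$. The *basic intervals*

$$J=\pm(1-2d,\,1-d],\qquad d=\tfrac12,\tfrac14,\dots,$$

partition $(-1,1)\setminus\{0\}$, and $\delta_*=d=|J|$ on $J$.

We assume that the computed function is $f+e$, where $e$ is any real Borel function with $|e|\le\varepsilon$ on $[-1,1]$. All other operations, including the formation of the nodes, are regarded as exact. We write $h_\tau^{[\varepsilon]}$ for $h_\tau$ formed from $f+e$, and $\sup_e$ for the supremum over all such $e$.

## 3. Composite and adaptive quadratures

Let

$$Q(\psi)=\sum_{j=0}^mB_j\psi(x_j),\qquad 0<x_0<\dots<x_m<1,\quad B_j>0,\quad\sum_jB_j=1.$$

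The rule is *symmetric* if $x_{m-j}=1-x_j$ and $B_{m-j}=B_j$.

Transferred to $[a,b]\subset(0,\infty)$, the rule assigns to $1/x$ at most $(b-a)/(x_0b)\le x_0^{-1}\log(b/a)$. So on any mesh, the first two terms of (2.1) have round-off error $O(\varepsilon\log(4/\delta))$. This already has an exponential tail in $\tau$, and only the last term needs study.

A *mesh* is a finite partition of $(0,1]$ into dyadic *panels* $I=(k\lambda,(k+1)\lambda]$, $\lambda=2^{-b}$. We call $b$ the *level* of $I$, and denote the first panel by $(0,s]$. The composite rule is integration against the measure $\mu$ with masses $\lambda B_j$ at the nodes $(k+x_j)\lambda$. The round-off error in the last term of (2.1) is

$$E(\tau)=\int\frac{e(\tau+\delta x)-e(\tau-\delta x)}{x}\,d\mu(x). \tag{3.1}$$

Every power of two $z\in[s,1]$ is an endpoint of a panel. Hence $\mu((0,z])=z$, and

$$\int_{(0,z]}\frac{d\mu}x\le\frac1{x_0}+\log_2\frac zs,\qquad\int_{(z,1]}\frac{d\mu}x\le\log_2\frac1z. \tag{3.2}$$

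This gives the pessimistic bound $|E|=O(\varepsilon\log(2/s))$.

For the adaptive algorithm we fix a null rule

$$Z(\psi,I)=\lambda\sum_jZ_j\,\psi((k+x_j)\lambda).$$

We assume that it annihilates the polynomials of degree less than $p$ but not $x^p$, where $p\ge2$ is even. For the $(15,7)$ Gauss–Kronrod pair, $p=14$. Starting from $(0,1]$, the algorithm bisects $I$ if

$$|Z(h_\tau^{[\varepsilon]},I)|>T, \tag{3.3}$$

and accepts it otherwise. As in [5], the same tolerance is used for all panels. The resulting mesh depends on $f$, $\tau$ and $e$.

## 4. Estimating round-off errors

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1. The first case – uniform meshes

For a fixed mesh put

$$S(\xi)=\int\frac{\sin2\pi\xi x}{x}\,d\mu(x),\qquad\|S\|=\sup_{\xi\in\mathbb R}|S(\xi)|.$$

The mean square of $S$ is half the sum of the squares of its coefficients, so

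$$\|S\|\ge B_0/(\sqrt2\,x_0). \tag{4.1}$$

**Lemma 1.** *If $\delta=\delta_*$ and the mesh does not depend on $\tau$, then*

$$\sup_e\|E\|_{L^1(-1,1)}\ge\frac4\pi\,\varepsilon\|S\|,\qquad\sup_e\|E\|_{L^2(-1,1)}\le2\sqrt6\,\varepsilon\|S\|.$$

*Proof.* On a basic interval $J$, (3.1) is a convolution with multiplier $2iS(d\xi)$. It involves $e$ only on an interval of length $3|J|$. By Plancherel's theorem, $\int_JE^2\le12\varepsilon^2\|S\|^2|J|$, and we sum over $J$.

For $e(y)=\varepsilon\cos(4\pi\xi y+\varphi)$ and $0<|\tau|\le\frac12$ we have $E(\tau)=-2\varepsilon S(\xi)\sin(4\pi\xi\tau+\varphi)$. Averaging over $\varphi$ gives the lower bound. ∎

**Theorem 1.** *Let $\delta=\delta_*$, and let the mesh consist of $N$ equal panels. The constants below depend only on $Q$.*

*(a) Let $Q$ be symmetric and $J$ a basic interval. Let $\nu$ be the uniform probability distribution on $J$, or on $J\cap u\mathbb Z$, where $u\le d/N$ is a power of two. Then, for every $e$,*

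$$\nu\{\tau:|E(\tau)|>t\varepsilon\}\le C\exp(-ct)\qquad(t\ge0).$$

*(b) If $Q$ is not symmetric, then $\sup_e\|E\|_{L^1(-1,1)}\ge c\,\varepsilon\log N$.*

*Proof.* (a) By symmetry, the nodes on the two sides of $\tau$ join into arithmetic progressions:

$$E(\tau)=\sum_jB_j\sum_{k=-N}^{N-1}\frac{e(\tau+(k+x_j)\delta/N)}{k+x_j}. \tag{4.2}$$

Replacing $1/(k+x_j)$ by $1/k$ and omitting $k=0,-N$ changes this by $O(\varepsilon)$.

For $q\ge2$, convolution with $1/k$, $k\neq0$, has norm at most $\pi\cot(\pi/2q)\le2q$ on $\ell^q(\mathbb Z)$ [2, Theorem 1.1]. For $0<|k|<N$ write

$$\frac1k=\frac1k\Big(1-\frac{|k|}N\Big)+\frac{\operatorname{sgn}k}N.$$

The Fejér factor $(1-|k|/N)_+$ is an average of characters, so it does not increase the norm. The truncated kernel therefore has norm at most $2q+2$.

Apply this on each coset of $(d/N)\mathbb Z$ to the function $e(\,\cdot+x_jd/N)$, cut off outside $J+[-d,d]$. Integrating, or summing, over the cosets gives $\|E\|_{L^q(\nu)}\le Cq\varepsilon$. Markov's inequality with $q$ a small multiple of $t$ proves (a).

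(b) For an integer $r$ we have $S(rN)=\big(\sum_jB_j\sin2\pi rx_j\big)\log N+O(1)$. If the bracket vanished for all $r$, the measure with masses $B_j$ at $x_j$ would be even modulo $1$, and $Q$ would be symmetric. Now use Lemma 1 and (4.1). ∎

### 4.2. The second case – graded meshes

Let $\ell(x)$ be the length of the panel containing $x$. We call the mesh *$K$-regular* if

$$\ell(x)\le\ell(x')\le K\ell(x)\qquad\text{for }0<x\le x'\le\min(2x,1).$$

For a power of two $y>s$ we then have $s\le\ell(y)\le y/2$, while $\ell(s)=s$. So the iteration $y_0=1$, $y_{i+1}=\ell(y_i)$ runs through finitely many distinct values

$$1=y_0>y_1>\dots>y_{\kappa-1}=s.$$

This defines $\kappa$. In this subsection $Q$ is symmetric, the mesh is $K$-regular, constants depend only on $Q$ and $K$, and $y,z$ are powers of two.

For $\eta\ge0$ put

$$U(\xi,\eta)=\int\exp(-2\pi\eta x)\,\frac{\sin2\pi\xi x}x\,d\mu(x).$$

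Let $U_z$ be the same integral over $(z,2z]$. Write $\rho(t)=\min(t,1/t)$, with $\rho(0)=0$.

**Lemma 2.** *Let $s<y\le1$, $Y=\ell(y)$ and $\omega=\operatorname{dist}(\xi,Y^{-1}\mathbb Z)$. Then*

$$|U_z(\xi,\eta)|\le C\big(Y/z+\rho(z\omega)\big)\qquad(Y\le z\le y/2,\ \eta\ge0).$$

*Proof.* The weight $w(x)=\exp(-2\pi\eta x)/x$ is positive and decreasing. Replacing it on each panel $I\subset(z,2z]$ by its value at the midpoint $c_I$ costs at most $Yw(z)\le Y/z$.

At most $1+\log_2K$ panel lengths occur in $(z,2z]$, and panels of equal length $\lambda$ are consecutive. By symmetry, the rule applied to $\sin2\pi\xi x$ on such a panel gives $\lambda\sin(2\pi\xi c_I)$ times a factor that depends only on $\xi\lambda$ and has modulus at most $1$.

Let $\omega_\lambda=\operatorname{dist}(\xi,\lambda^{-1}\mathbb Z)$. Since $c_I\in\lambda(\mathbb Z+\frac12)$, we have $\sin2\pi\xi c_I=\pm\sin2\pi\omega_\lambda c_I$, with one sign for all these panels. The sum

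$$\sum_{|I|=\lambda}\lambda\,w(c_I)\sin2\pi\omega_\lambda c_I$$

has modulus at most $2\pi\omega_\lambda z$. By Abel summation, its modulus is also at most $\lambda w(z)/\sin(\pi\omega_\lambda\lambda)\le1/(2\omega_\lambda z)$. It is therefore $O(\rho(z\omega_\lambda))$.

Finally, $\lambda^{-1}\mathbb Z\subset Y^{-1}\mathbb Z$. So either $\omega_\lambda=\omega$, or $\omega_\lambda\ge1/(2Y)$ and $\rho(z\omega_\lambda)\le2Y/z$. ∎

For the lower bound, we gain a fixed amount at each step of the iteration, in the spirit of the theory of lacunary series [7]. The function $U$ is bounded and harmonic for $\eta>0$. By the Poisson formula,

$$M(\eta)=\sup_\xi U(\xi,\eta)$$

is nonincreasing. Also $M\ge0$ and $M(0)=\|S\|$.

**Lemma 3.** *There are constants $A\ge2$ and $c>0$ such that*

$$M(A/y)\ge M(A/\ell(y))+c\qquad(2A^2s\le y\le1).$$

*Proof.* Let $A$ be a large absolute power of two. Put $Y=\ell(y)$, $\eta_0=A/y$ and $\eta_1=2\eta_0$. The function $V=M(\eta_0)-U$ is nonnegative and harmonic for $\eta>\eta_0$. Harnack's inequality in the half-plane gives

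$$|\nabla V|\le\frac V{\eta-\eta_0}. \tag{4.3}$$

We must show that $V(\xi,A/Y)\ge c$ for every $\xi$.

*Step 1: a nearby point where $V$ is not small.* Let $z_0=1/\eta_1$ and $z_1=z_0/A\ge s$. The panel lengths in $(z_1,y]$ are integer multiples of $Y'=\ell(z_1)$, and they are at most $Y\le DY'$, where $D=K^{\log_2(2A^2)}$.

Consider the integers $n$ for which every $nx_j$ is within $1/(6D)$ of an integer. They form a Bohr set, so their gaps are bounded by some $R=R(Q,D)$. Given $\xi$, choose such an $n$ for which $\xi_0=n/Y'$ satisfies $|\xi-\xi_0|\le RD/Y$.

Then $\xi_0\in Y^{-1}\mathbb Z$, and $\cos2\pi\xi_0x\ge\frac12$ at all nodes in $(z_1,y]$. Consequently,

$$\begin{aligned}\frac1{2\pi}\,\partial_\xi U(\xi_0,\eta_1)&=\int\exp(-2\pi x/z_0)\cos(2\pi\xi_0x)\,d\mu(x)\\&\ge\tfrac12\exp(-2\pi)(z_0-z_1)-z_1-\sum_{z\ge y}z\exp(-2\pi z/z_0)\\&\ge\tfrac14\exp(-2\pi)\,z_0\end{aligned}$$

if $A$ is large, because $y/z_0=2A$. By (4.3),

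$$V(\xi_0,\eta_1)\ge c_1:=\frac\pi4\exp(-2\pi).$$

*Step 2: moving upwards.* Let $\eta_2=\max(\eta_1,c_2/Y)$, where $c_2\le1$ will be chosen small. We claim that

$$|U(\xi_0,\eta_2)-U(\xi_0,\eta_1)|\le c_1/2.$$

We may assume $\eta_2=c_2/Y$. Let $L$ be a large power of two, and divide the nodes into three groups.

- The nodes $x>y$ contribute at most $\sum_{z\ge y}\exp(-2\pi z/z_0)$ to the difference. This is below $c_1/6$ if $A$ is large.
- The nodes in $(LY,y]$ contribute at most $C/L$, by Lemma 2 with $\omega=0$.
- The remaining nodes have mass at most $LY$, and contribute at most $2\pi\eta_2LY=2\pi c_2L$.

Choosing first $L$ and then $c_2$ proves the claim. Hence $V(\xi_0,\eta_2)\ge c_1/2$.

*Step 3: moving to $\xi$.* We have $\eta_2\le A/Y$ and $\eta_2-\eta_0\ge c_2/(2Y)$. The segment from $(\xi_0,\eta_2)$ to $(\xi,A/Y)$ has length at most $(RD+A)/Y$. On it, (4.3) gives $|\nabla\log V|\le2Y/c_2$. Therefore

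$$V(\xi,A/Y)\ge\tfrac12c_1\exp\big(-2(RD+A)/c_2\big).\qquad∎$$

**Theorem 2.** *Let $Q$ be symmetric and $\delta=\delta_*$. For every $K$-regular mesh,*

$$c\,\kappa\varepsilon\le\sup_e\|E\|_{L^1(-1,1)}\le\sqrt2\,\sup_e\|E\|_{L^2(-1,1)}\le C\kappa\varepsilon,$$

*where $c$ and $C$ depend only on $Q$ and $K$.*

*Proof.* By Lemma 1, it suffices to show that $c\kappa\le\|S\|\le C\kappa$.

The sum of $\rho(z\omega)$ over all powers of two $z$ is at most $4$. So by Lemma 2, each block $(y_{i+1},y_i]$ contributes $O(1)$ to $S$. The first panel contributes at most $1/x_0$. This proves the upper bound.

Since $y_i\ge2^{\kappa-1-i}s$, Lemma 3 applies to all but at most $\log_2(2A^2)$ of the $y_i$. Adding these inequalities gives $\|S\|\ge c(\kappa-\log_2(2A^2))$. Small values of $\kappa$ are covered by (4.1). ∎

### 4.3. The original radius

If $\delta=\delta_0$ and $\tau>0$, the distances of the abscissae from $1$ are $(1-\tau)(1\mp x)$. Thus (3.1) becomes a multiplicative convolution, and we need to estimate a sum with logarithmic phases. We use two published results.

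*Arkhipov and Oskolkov* [1]: the sums $\sum_{0<|k|\le n}\exp(iP(k))/k$ are bounded, uniformly in $n$ and in the real polynomial $P$, by a constant depending only on its degree.

*Van der Corput* [13, Theorems 5.9, 5.11 and 5.13]: let $r\ge2$, $H\ge1$, and let $F$ be real and $C^r$ with $\Lambda\le|F^{(r)}|\le C\Lambda$ on $[0,H]$. Then, with $\beta=1/(2^r-2)$,

$$\sum_{1\le k\le H}\exp(iF(k))=O\big(H\Lambda^\beta+H^{1-2^{2-r}}\Lambda^{-\beta}\big).$$

**Lemma 4.** *For every $A\ge1$ there is a constant $C_A$ such that*

$$\Big|\sum_{0<|k|\le n}\frac{(1+k/X)^{i\xi}}k\Big|\le C_A\qquad(X\ge2,\ n\le X/2,\ |\xi|\le X^A).$$

*Proof.* For $1\le H\le X/2$ let $\Sigma^\pm(H)=\sum_{1\le k\le H}(1\pm k/X)^{i\xi}$. We may assume $\xi\ne0$.

Suppose first that $|\xi|\le X^{1/2}$. The terms with $|k|\le X/|\xi|$ contribute $O(1)$, because $|(1+k/X)^{i\xi}-1|\le2|\xi k|/X$ and $1/k$ is odd. Comparison with the integral gives $\Sigma^\pm(H)=O(X/|\xi|+HX^{-1/2})$. By partial summation, the other terms contribute $O(1+X^{-1/2}\log X)$.

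Now let $|\xi|>X^{1/2}$. For $|k|\le\min(n,X^{9/10})$, the phase $\xi\log(1+k/X)$ differs by $O(X^{-1/10})$ from its Taylor polynomial of degree $\lceil10A\rceil$. These terms contribute $O(1)$ by [1].

For the rest, choose the integer $r$ with

$$\Lambda=|\xi|X^{-r}\in(X^{-3/2},X^{-1/2}].$$

Then $2\le r\le A+2$, and the $r$-th derivative of the phase is comparable to $\Lambda$. Since $2^{2-r}\ge2\beta$, for $H\ge\frac12X^{9/10}$ we obtain

$$|\Sigma^\pm(H)|\le CH\big(\Lambda^\beta+(H^2\Lambda)^{-\beta}\big)\le CHX^{-3\beta/10}.$$

Partial summation bounds the remaining terms by $CX^{-3\beta/10}\log X$. ∎

Let $\operatorname{Var}(e)$ denote the total variation of $e$ on $[-1,1]$.

**Theorem 3.** *Let $Q$ be symmetric, $\delta=\delta_0$, and let the mesh consist of $N$ equal panels. If $\operatorname{Var}(e)\le\varepsilon N^\sigma$, where $\sigma\ge0$, then*

$$\|E\|_{L^2(-1,1)}\le C(Q,\sigma)\,\varepsilon.$$

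*Proof.* We may assume $N\ge4$. By reflection, it suffices to prove $\int_JE^2\le C\varepsilon^2|J|$ for $J=(1-2d,1-d]$.

Put $\tau=1-\exp w$. Let $G(w)=e(1-\exp w)$ for $\log(d/2)\le w\le\log3d$, and $G(w)=0$ otherwise. The terms of (4.2) with $|k|\ge N/2$ contribute $O(\varepsilon)$, so

$$E(\tau)=\sum_jB_j\sum_{0<|k|<N/2}\frac1k\,G\Big(w+\log\Big(1-\frac{k+x_j}N\Big)\Big)+O(\varepsilon).$$

The inner sum is a convolution in $w$. Up to a unimodular factor, its multiplier is the sum in Lemma 4 with $X=N-x_j$. Take $A=2\sigma+1$. The multiplier is $O(1)$ for $|\xi|\le X^A$, and $O(\log N)$ for all $\xi$.

Moreover, $\|G\|_2^2\le\varepsilon^2\log6$ and $|\widehat G(\xi)|\le3\varepsilon N^\sigma/|\xi|$. By Plancherel's theorem, the squared $L^2(dw)$ norm of the inner sum is at most

$$C\varepsilon^2\big(1+N^{2\sigma}X^{-A}\log^2N\big)\le C\varepsilon^2.$$

Since $|d\tau/dw|\le2|J|$ on $J$, the claim follows. ∎

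### 4.4. Meshes selected by the algorithm

From now on, $Q$ is symmetric and $E$ refers to the mesh produced by (3.3). The function $f$ is analytic in a neighbourhood of $[-1,1]$ and is not a polynomial. We fix a basic interval $J$ and one of the two radii, and assume

$$C_0\varepsilon\le T\le1,\qquad C_0=8\sum_j|Z_j|/x_j. \tag{4.4}$$

Constants may depend on $f$, $J$, $Q$ and $Z$, but not on $e$, $\varepsilon$ or $T$.

Since $h_\tau(x)=\delta\int_{-1}^1f'(\tau+\delta xt)\,dt$, the derivatives of $h_\tau$ of each order are bounded uniformly in $\tau$. Put

$$\Phi(\tau)=\frac{2\sum_jZ_jx_j^p}{(p+1)!}\,\delta^{p+1}f^{(p+1)}(\tau),\qquad\phi=|\Phi|,\qquad v_b=T\,2^{b(p+1)}\quad(b\in\mathbb Z).$$

Let $I=(k2^{-b},(k+1)2^{-b}]$. Taylor's formula gives

$$2^{b(p+1)}Z(h_\tau,I)=\Phi(\tau)+O(\sup I).$$

By (4.4), the perturbation changes $Z$ by at most $2\varepsilon\sum_j|Z_j|/(k+x_j)\le T/(4(k+1))$. Thus $I$ is bisected exactly when $W_I:=2^{b(p+1)}|Z(h^{[\varepsilon]}_\tau,I)|$ exceeds $v_b$, and

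$$|W_I-\phi(\tau)|\le C_1\sup I+\frac{v_b}{4(k+1)}. \tag{4.5}$$

In particular, the algorithm terminates, all panels have length at least $cT^{1/(p+1)}$, and

$$|E(\tau)|\le C\varepsilon\log(2/T). \tag{4.6}$$

Let $a(\tau)$ be the least integer $a\ge0$ with $v_a>\phi(\tau)$. Then

$$v_{a(\tau)}\le\bar v:=\max(1,\,2^{p+1}\sup\nolimits_J\phi).$$

Write $E_a$ for the error (3.1) on the uniform mesh of level $a$. For $0<\alpha\le1$ define

$$G_\alpha=\{\tau\in J:\ |\phi(\tau)-v_b|\ge\alpha\text{ for all }b\in\mathbb Z\}.$$

On $G_\alpha$ we have $\phi\ge\alpha$, since $v_b\to0$ as $b\to-\infty$.

**Lemma 5.** *For $\tau\in G_\alpha$,*

$$|E(\tau)|\le|E_{a(\tau)}(\tau)|+C_2\,\varepsilon\log(2/\alpha).$$

*Proof.* Write $a=a(\tau)$. Let $y\le1$ be the largest power of two with $C_1y\le\alpha/4$, and let $n$ be the smallest power of two with $n\ge\bar v/\alpha$.

Consider a dyadic interval $I\subset(0,y]$ with level $b$ and index $k$. From (4.5) and $v_{b+1}\ge8v_b$ we obtain three facts.

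1. If $b\ge a+1$, then $W_I\le2v_a+v_b/4<v_b$, so $I$ is accepted.
2. If $b\le a-2$, then $W_I\ge\frac34\phi-v_b/4>v_b$, so $I$ is bisected.
3. If $b\in\{a-1,a\}$ and $k\ge n$, then $|W_I-\phi|\le\alpha/2$. So $I$ is bisected if $b=a-1$, and accepted if $b=a$.

If $s\ge y$, then $|E(\tau)|\le C\varepsilon\log(2/\alpha)$ by (3.2), and we are done.

Otherwise $(0,y]$ was bisected, so $y\ge2^{-a}$ by fact 1. By facts 1 and 2, every panel in $(0,y]$ has level $a-1$, $a$ or $a+1$. Put $z=\min(y,\,2n2^{-a})$. By fact 3, the adaptive mesh agrees on $(z,y]$ with the uniform mesh of level $a$.

For both meshes, (3.2) shows that the nodes outside $(z,y]$ contribute at most

$$2\varepsilon\big(x_0^{-1}+\log_2(4n)+\log_2(1/y)\big)\le C\varepsilon\log(2/\alpha).\qquad∎$$

**Theorem 4.** *Let $Q$ be symmetric, let $f$ be analytic in a neighbourhood of $[-1,1]$ and not a polynomial, and assume (4.4). Let $J$ be a basic interval, and let the mesh be selected by (3.3). The following hold for every $e$, with constants independent of $e$, $\varepsilon$ and $T$.*

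*(a) Let $\delta=\delta_*$. Let $\nu$ be the uniform probability distribution on $J$, or on $J\cap u\mathbb Z$, where $u\le\min(T,d)$ is a power of two. Then*

$$\nu\{\tau:|E(\tau)|>t\varepsilon\}\le C\exp(-ct)\qquad(t\ge0).$$

*(b) Let $\delta=\delta_0$ and $\operatorname{Var}(e)\le\varepsilon T^{-\sigma}$, where $\sigma\ge0$. Then, with $C$ depending also on $\sigma$,*

$$\int_J|E(\tau)|\,d\tau\le C\varepsilon.$$

*Proof.* The function $\Phi$ is analytic on $\bar J$, and it is not constant. For $\delta_*$ this is immediate. For $\delta_0$, a constant value would extend analytically to the endpoint $\pm1$ and hence be zero, so $f$ would be a polynomial.

Thus $\Phi'$ has finitely many zeros on $\bar J$, each of finite order. So there is $\theta>0$ such that, for all $v\ge0$ and $\alpha>0$, the set $\{|\phi-v|\le\alpha\}$ consists of at most $C$ intervals of total length at most $C\alpha^\theta$.

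The set $J\setminus G_\alpha$ is covered by $\{\phi\le2\alpha\}$ and by the sets $\{|\phi-v_b|\le\alpha\}$ with $\alpha<v_b\le\sup\phi+1$. There are $O(\log(2/\alpha))$ of these, so

$$\nu(J\setminus G_\alpha)\le C(\alpha^\theta+u)\log(2/\alpha), \tag{4.7}$$

where $u=0$ in the continuous case.

(a) By (4.6), we may assume that $T$ is small and that $t$ is large but at most $C\log(2/T)$. Then $u\le T\le2\exp(-ct)$. Also $u\le d2^{-a}$ whenever $v_a\le\bar v$.

Choose $\alpha$ so that $C_2\log(2/\alpha)=t/2$. On $G_\alpha$ we have $\alpha\le v_{a(\tau)}\le\bar v$, so $a(\tau)$ takes $O(t)$ values there. Lemma 5, (4.7) and Theorem 1(a) give

$$\nu\{|E|>t\varepsilon\}\le Ct\big(\alpha^\theta+u+\exp(-ct)\big).$$

This proves (a), with a smaller $c$.

(b) Apply Lemma 5 with $\alpha(\tau)=\min(1,\inf_b|\phi(\tau)-v_b|)$. By (4.7), $\int_J\log(2/\alpha(\tau))\,d\tau\le C$. Hence

$$\int_J|E|\le C\varepsilon+\sum_{a\ge0:\ v_a\le\bar v}\ \int_{J_a}|E_a|,\qquad J_a=\{\tau:a(\tau)=a\}.$$

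Since $\phi<v_a$ on $J_a$, we have $|J_a|\le Cv_a^\theta$.

By (3.2), the levels with $v_a<T^{1/2}$ contribute at most $C\varepsilon T^{\theta/2}\log(2/T)\le C\varepsilon$ in total.

For each other level, $N=2^a$ satisfies $T^{-\sigma}\le N^{2\sigma(p+1)}$. Theorem 3 and the Cauchy–Schwarz inequality give $\int_{J_a}|E_a|\le C\varepsilon v_a^{\theta/2}$. These bounds form a geometric progression whose sum is $O(\varepsilon)$. ∎

**Remark.** The discrete distribution in (a) allows $\tau$ to range over an equidistant grid of machine numbers. The hypothesis in (b) is natural in floating point arithmetic. If $f+e$ is a step function with $n$ jumps, then $\operatorname{Var}(e)\le\operatorname{Var}(f)+2n\varepsilon$. So for small $\varepsilon$ the hypothesis holds whenever $n$ is at most a fixed power of $1/\varepsilon$ and $T$ is at most a fixed positive power of $\varepsilon$.

## 5. Examples

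In Examples 1–3, $Q$ is symmetric and $\delta=\delta_*$.

**Example 1 (three rates of growth).** Fix $0\le\gamma\le1$. For each power of two $z\in[s,\frac12]$, divide $(z,2z]$ into panels of length $s2^{\lfloor\gamma\log_2(z/s)\rfloor}$. This mesh is $2$-regular. The integers $n_i=\log_2(y_i/s)$ satisfy $n_{i+1}=\lfloor\gamma(n_i-1)\rfloor$.

For $0<\gamma<1$ it follows that $n_i=\gamma^in_0+O(1)$, and hence

$$\kappa=\frac{\log\log(1/s)}{\log(1/\gamma)}+O(1).$$

In this case the number $N$ of panels is comparable to $s^{\gamma-1}$. Theorem 2 gives the following orders as $s\to0$.

| Mesh | Largest mean round-off error |
|---|---|
| uniform, $\gamma=0$ | $\varepsilon$ |
| algebraically graded, $0<\gamma<1$ | $\varepsilon\log\log N$ |
| geometric, $\gamma=1$ | $\varepsilon\log(1/s)$ |

For $\gamma<1$, the sum of $(\mu(\{x\})/x)^2$ over the nodes is at most $x_0^{-2}+\sum_{i\ge0}2^{(\gamma-1)i}$. Independent centred errors would therefore give $O(\varepsilon)$. On algebraically graded meshes, that prediction is too small by an unbounded factor for suitable deterministic perturbations.

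**Example 2 (monotonicity is needed).** Subdivide each of $N$ equal panels in the ratio $2:1:1$. The orbit of $1$ under $\ell$ has three elements. However, the result is the uniform composite of a nonsymmetric rule, so by Theorem 1(b) the mean error can be of order $\varepsilon\log N$.

**Example 3 (the tail is no better than exponential).** Take $N$ equal panels and $e(y)=\varepsilon\operatorname{sgn}(y-\tau_0)$, where $\tau_0$ is the centre of $J$. Let $1\le t\le\log_2N$ be an integer. If $|\tau-\tau_0|<2^{-t}d$, then

$$E(\tau)\ge2\varepsilon\int_{(2^{-t},1]}\frac{d\mu}x\ge t\varepsilon.$$

So the exponential in Theorem 1(a) cannot be replaced by the Gaussian bound that holds for independent centred errors.

**Example 4 (Theorem 3 needs a restriction on $e$).** Let $\delta=\delta_0$. Take the symmetric two-point rule with a transcendental node $x_0$, on $N$ equal panels.

The numbers $1-(k+x_j)/N$, for $-N\le k<N$ and $j=0,1$, are the values at $x_0$ of rational linear polynomials with distinct roots. Hence they are multiplicatively independent. By Kronecker's theorem, there is $\xi$ for which each $(1-(k+x_j)/N)^{i\xi}$ is as close as we like to $\operatorname{sgn}(k+x_j)$.

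For this $\xi$, take $e(y)=\varepsilon\cos(\xi\log(1-y)+\varphi)$. By (4.2), on $(0,1)$ the error $E$ is a cosine in $\xi\log(1-\tau)+\varphi$ with amplitude at least $2\varepsilon\log N$. For a suitable $\varphi$, the mean of $|E|$ over $(0,1)$ is at least $\varepsilon\log N$.

## 6. Conclusions

For symmetric rules, the $O(\varepsilon)$ estimate of [8] does not need independent errors. In the settings of Theorems 1(a), 3 and 4, it holds on average over the singularity for every admissible perturbation, even when that perturbation influences the mesh. On regular graded meshes, the exact price of dropping independence is a mean error of order $\kappa\varepsilon$.

Rounding the splitting radius down to a power of two is a small change to the method. It removes the restriction on the variation of the perturbation and yields an exponential tail.

Theorem 4 concerns the local test (3.3) with a tolerance above the noise. It does not cover global error control, nonlinear estimators, or the change of variable built into `quadgk`. We also do not know whether the exponential tail persists for the original radius.
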